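# The Complete Unordered Tree Kernel: An Approximation Scheme for All Trees and a Hashed Profile for Small Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel that compares two rooted labeled *unordered* trees by the frequencies of all their subtrees is #P-hard to compute, and it has therefore been replaced by kernels that count restricted subtrees. We show that the restriction is unnecessary if a small relative error is allowed. First, we give a fully polynomial randomized approximation scheme for this kernel, unweighted or with geometric size weights, on trees of arbitrary degree and depth. It becomes deterministic for logarithmic degree. Next, for trees of logarithmic degree, we construct a random *hashed profile* of polynomial length, computed from each tree separately in polynomial time. With high probability it approximates the Gram matrix spectrally, simultaneously for every size and number of leaves of the subtrees. Finally, we show that for unbounded degree a deterministic scheme would give one for counting bipartite perfect matchings, and that the spectral guarantee is NP-hard to achieve.

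## 1 Introduction

Many hierarchical data, such as glycans and XML records, can be modeled as rooted labeled trees in which the order of siblings carries no information. To classify them with a support vector machine (SVM), one needs a kernel function on such trees. The most direct choice represents a tree by the frequencies of all its subtrees and takes the inner product. This representation determines the tree, so we call the kernel *complete*, in the sense of Gärtner et al. [7].

For ordered trees, Collins and Duffy [5] and Kashima and Koyanagi [10] computed kernels of this kind by dynamic programming. Zanzotto and Dell'Arciprete [20] later approximated the parse tree kernel by random vectors. For unordered trees, however, Kashima, Sakamoto and Koyanagi [11] showed that the computation is #P-complete. The tractable alternatives keep only some of the subtrees. Vishwanathan and Smola [19] count subtrees that consist of a node and all its descendants, and Kimura et al. [12,13] count vertical paths. Kuboyama, Hirata and Aoki-Kinoshita [14], whose work is our starting point, count subtrees with $q$ nodes and at most two leaves. They found that the best $q$ depends on the data and left its selection open.

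Approximate counting offers another route. There are approximation schemes for the permanent [9] and for the number of ordered trees or words generated by an automaton or grammar [2,15]. Approximate permanents have also been used in a correlation test for trees [4]. With permanents one can readily count the *isomorphisms* between subtrees of two trees. This counts each common subtree once for every automorphism, so it can exceed the kernel by an exponential factor. To correct it, one must know which sibling branches are isomorphic, and there are exponentially many possible branches. We know of no earlier approximation scheme for the complete kernel, even on binary trees.

In this paper, we show that it suffices to recognize polynomially many branches. We make three contributions. (1) We approximate the complete kernel with geometric size weights within any relative error, in randomized polynomial time, on all trees (Theorem 1 and Corollary 1). (2) For trees of degree $d$, we construct an explicit random profile whose length and cost are $4^d$ times a polynomial, and which approximately preserves the norm of every linear combination of the data (Theorem 2). Weights on sizes and numbers of leaves, and in particular $q$, can be selected after it is computed. (3) We give complexity barriers to extending the deterministic version of (1), and the result (2), to unbounded degree (Proposition 3 and Theorem 3).

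Section 2 defines the kernel. Section 3 presents the approximation scheme, and Section 4 the hashed profile. Section 5 contains the hardness results, and Section 6 concludes.

## 2 Complete Tree Kernel

A *tree* is rooted, labeled and unordered. Its *degree* is the largest number of children of a node. We write $|T|$ and $lvs(T)$ for its numbers of nodes and leaves, and call $(|T|,lvs(T))$ its *grade*. A *subtree* is a nonempty connected set of nodes, rooted at its *top* node. The *fringe* at a node consists of that node and all its descendants. The *branches* of a tree are the fringes at the children of its root.

A *pattern* is an isomorphism class of trees. We write $a(R_1,\ldots,R_r)$ for the pattern with root label $a$ and branches $R_1,\ldots,R_r$. We put $[d]=\{1,\ldots,d\}$.

**Definition 1 (Complete Tree Kernel).** Let $\mathcal L(T)[S]$ be the number of subtrees of $T$ with pattern $S$. We call $\mathcal L(T)$ the *profile* of $T$, and write $\mathcal L_\gamma(T)$ for its restriction to patterns of grade $\gamma$. For a rational $\lambda>0$, we define

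$$\mathbf K^\lambda(T_1,T_2)=\sum_S\lambda^{|S|}\mathcal L(T_1)[S]\,\mathcal L(T_2)[S],\qquad \mathbf K_\gamma(T_1,T_2)=\langle\mathcal L_\gamma(T_1),\mathcal L_\gamma(T_2)\rangle .$$

Thus $\mathbf K^1$ is the number of pairs of isomorphic subtrees. The bifoliate kernel of [14] corresponds to $\mathbf K_{(q,1)}+\mathbf K_{(q,2)}$.

*Example 1.* Let $T_1=a(b,b)$ and $T_2=a(b,b,b)$. The patterns $a$, $b$, $a(b)$, $a(b,b)$ have frequencies $1,2,2,1$ in $T_1$ and $1,3,3,3$ in $T_2$. Hence $\mathbf K^1=16$. There are 19 isomorphisms between subtrees, because $a(b,b)$ has two automorphisms.

Our first algorithm works in a more general setting.

**Definition 2.** A *grammar* $G$ of *width* $d\ge1$ is a finite linearly ordered set $U$ of *states*. Each state $u$ has a label $l(u)$ and $d$ *slots*. Slot $i$ has nonnegative rational coefficients $c_{u,i}(x)$, not all zero, where $x$ is either $\emptyset$ or a state smaller than $u$.

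A *derivation* from $u$ has a root labeled $l(u)$. For every slot $i$, it chooses an $x$ with $c_{u,i}(x)>0$ and, unless $x=\emptyset$, attaches a derivation from $x$ as a branch. Its *weight* is the product of all coefficients chosen at all its nodes.

Let $\varphi_u(S)$ be the total weight of the derivations from $u$ with pattern $S$, and put

$$z_{uv}(S)=\varphi_u(S)\varphi_v(S),\qquad Z(u,v)=\sum_S z_{uv}(S).$$

Let $N_u$ be the largest number of nodes in a derivation from $u$, let $N=\max_uN_u$, and let $\|G\|$ be the bit length of $G$. If the coefficients of every slot sum to 1, then $Z(u,v)$ is the probability that two independent random trees are isomorphic.

**Proposition 1.** *Given trees $T_1,T_2$ of degree at most $d$, we can construct in polynomial time a grammar of width $d$, whose states are their nodes, such that $N\le\max(|T_1|,|T_2|)$ and $\mathbf K^\lambda(T_1,T_2)=\lambda\sum_{u\in T_1,v\in T_2}Z(u,v)$.*

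*Proof.* Put $c_{u,i}(\emptyset)=1$ in all slots. If $x$ is the $i$-th child of $u$, put $c_{u,i}(x)=\lambda$ in $T_1$ and $c_{u,i}(x)=1$ in $T_2$. The other coefficients are zero. The derivations from $u$ are exactly the subtrees $A$ with top $u$. Their weights are $\lambda^{|A|-1}$ in $T_1$ and 1 in $T_2$. □

A *fully polynomial randomized approximation scheme* (FPRAS) returns a value within a factor $e^{\pm\varepsilon}$ of the true one with probability at least $1-\xi$, in time polynomial in the input length, $1/\varepsilon$ and $\log(1/\xi)$. An *FPTAS* is the deterministic counterpart. We use the following result.

**Proposition 2 (Jerrum, Sinclair and Vigoda [9]).** *The permanent of a nonnegative rational matrix has an FPRAS.*

## 3 Computing the Complete Tree Kernel

We first replace $Z$ by a quantity that corrects only some of the symmetries. We then prepare subroutines to evaluate it, and finally give the algorithm that selects those symmetries.

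A *dictionary* is a finite set $H=\{R_1,\ldots,R_h\}$ of patterns that contains all branches of its members. Patterns outside $H$ are *unlisted*. The *border* $\partial H$ consists of the unlisted patterns whose branches all lie in $H$. Every unlisted pattern has a fringe in $\partial H$, namely any minimal unlisted fringe.

Let $mult(p,R)$ be the number of children of a node $p$ whose fringe has pattern $R$. The number of automorphisms of $S$ and its truncated version are

$$aut(S)=\prod_{p\in S}\prod_R mult(p,R)!,\qquad aut_H(S)=\prod_{p\in S}\prod_{R\in H}mult(p,R)!.$$

They agree on $H\cup\partial H$.

A *mapping* $f$ from $(u,v)$ consists of a derivation from $u$, a derivation from $v$, and an isomorphism between their underlying trees. We identify corresponding nodes and write $S_f$ for the common pattern. Let $W(f)$ be the product of the two weights divided by $aut_H(S_f)$. Let $Z_H(u,v)$ be the sum of $W(f)$ over all mappings from $(u,v)$, and let $Y_H(u,v)$ be the part with $S_f$ unlisted. Two derivations with pattern $S$ admit $aut(S)$ isomorphisms, so

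$$Z_H(u,v)=\sum_S z_{uv}(S)\frac{aut(S)}{aut_H(S)}=Y_H(u,v)+\sum_{S\in H}z_{uv}(S).\tag{1}$$

In particular, $Z_H\ge Z$. Although the ratios in (1) can be exponential, a polynomially small threshold controls their total effect.

**Lemma 1.** *Suppose that $z_{xy}(R)\le\delta Z_H(x,y)$ for all states $x,y$ and all $R\in\partial H$. Then $Z(u,v)\ge(1-N^3\delta)Z_H(u,v)$ for all $u,v$.*

*Proof.* Call $f$ *bad* if $aut(S_f)\ne aut_H(S_f)$. It suffices to show that the bad mappings have total weight at most $N^3\delta Z_H(u,v)$. We use a replacement argument (cf. the mutations of [15]).

Given a mapping and one of its nodes $p$, erase all choices made at and below $p$, retaining the pair $(x,y)$ of states at $p$. Call the result a *context* $C$. Inserting any mapping $g$ from $(x,y)$ gives a mapping $C[g]$ from $(u,v)$. The pairs $(C,g)$ correspond bijectively to mappings with a distinguished node.

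We can write

$$W(C[g])=W_C\,W(g)/\rho(C,g).$$

Here $W_C$ collects the coefficients and factorials at the nodes of $C$ other than $p$, where nodes on the path from the root to $p$ are not counted as children. It depends only on $C$. The number $\rho(C,g)$ has one factor for each non-root node $p'$ of this path whose fringe $R$ lies in $H$. That factor is $mult(p'',R)$, where $p''$ is the parent of $p'$. It is at most the ratio of the sizes of the fringes at $p''$ and $p'$. These ratios telescope, so $1\le\rho(C,g)\le N$.

In a bad mapping, two siblings have the same unlisted fringe. Hence two nodes, neither an ancestor of the other, have the same fringe in $\partial H$. Let $B(C)$ be the set of border patterns that occur in $C$ as fringes not containing $p$. Then $|B(C)|\le N$, and every bad mapping has the form $C[g]$ with $S_g\in B(C)$.

The mappings from $(x,y)$ with a given pattern $R\in\partial H$ have total weight $z_{xy}(R)$. Therefore

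$$\sum_{g:\,S_g\in B(C)}W(C[g])\le W_C\,N\delta\,Z_H(x,y)\le N^2\delta\sum_gW(C[g]).$$

Summing over $C$ counts each mapping at most $N$ times on the right. □

Our basic subroutine evaluates the following sum. Let $\Lambda$ be a nonnegative $d\times d$ matrix. Let $A$ and $B$ be nonnegative matrices with rows $[d]$ and columns $\{0,\ldots,h\}$. A *prefix* is a sequence $\pi\in\{0,\ldots,d\}^{|\pi|}$ with $0\le|\pi|\le h$.

A *configuration* consists of a partial matching $M\subseteq[d]\times[d]$ and maps $\alpha,\beta$ from the unmatched left and right indices, respectively, to $\{0,\ldots,h\}$, such that $|\alpha^{-1}(t)|=|\beta^{-1}(t)|$ for all $t$. Its weight is

$$\prod_{(i,j)\in M}\Lambda_{ij}\prod_iA_{i,\alpha(i)}\prod_jB_{j,\beta(j)}.$$

The *balanced sum* $bal(\Lambda,A,B,\pi)$ is the total weight of the configurations with $|\alpha^{-1}(t)|=\pi_t$ for $1\le t\le|\pi|$.

**Lemma 2.** *A balanced sum equals the permanent of a nonnegative matrix divided by a positive integer, both computable in polynomial time. It can also be computed exactly in $2^{O(d)}$ times polynomial time.*

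*Proof.* We build a weighted bipartite graph. Start with left vertices $\ell_i$ and right vertices $r_j$, joined with weight $\Lambda_{ij}$.

For $1\le t\le|\pi|$, add $\pi_t$ right vertices, each joined to every $\ell_i$ with weight $A_{it}$. Also add $\pi_t$ left vertices, each joined to every $r_j$ with weight $B_{jt}$.

For every other $t$, including $t=0$, we adapt the gadget for Eulerian orientations of Mihail and Winkler [17]. Add right vertices $a_i$ and left vertices $a'_i,b_i$ for $i\in[d]$, together with $d$ further right vertices called *hubs*. Add the edges $\ell_ia_i$, $a'_ia_i$ and $b_ir_i$, with weights $A_{it}$, $1$ and $B_{it}$. Join every hub to all $a'_i$ and $b_i$ with weight 1.

A perfect matching determines $M$, $\alpha$ and $\beta$ through the partners of the $\ell_i$ and $r_j$. In a gadget of the second kind, $a'_i$ needs a hub exactly when $\alpha(i)=t$, and $b_j$ needs one unless $\beta(j)=t$. Thus $|\alpha^{-1}(t)|+d-|\beta^{-1}(t)|$ vertices need hubs. The gadget can be completed exactly when this number is $d$, and then in $d!$ ways. A gadget of the first kind forces both multiplicities to equal $\pi_t$ and can be completed in $(\pi_t!)^2$ ways. So the permanent equals $(d!)^{h+1-|\pi|}\prod_t(\pi_t!)^2$ times the balanced sum.

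For exact computation, choose $M$ and then the indices of each type $t$ in turn, using dynamic programming over the pair of sets of used indices. □

We now express the required quantities by balanced sums. Fix $u,v$ with $l(u)=l(v)=a$; if the labels differ, there are no mappings. Put

$$A_{i0}=c_{u,i}(\emptyset),\qquad A_{it}=\sum_{x\in U}c_{u,i}(x)\varphi_x(R_t),\qquad \Lambda_{ij}=\sum_{x,y\in U}c_{u,i}(x)c_{v,j}(y)Y_H(x,y),$$

and define $B$ from $v$ as $A$ is defined from $u$.

Let $S\in H$ have root label $a$ and at most $d$ branches. List the indices of its branches, padded with zeros, as $t_1,\ldots,t_d$. Then

$$\varphi_u(S)=\operatorname{per}\big((A_{i,t_j})_{i,j\in[d]}\big)\Big/\prod_{t=0}^h|\{j:t_j=t\}|!\,.\tag{2}$$

For the other $S\in H$, we have $\varphi_u(S)=0$.

A pattern in $H\cup\partial H$ with root label $a$ is described by its *vector*, which lists the multiplicities of $R_1,\ldots,R_h$ among its branches. Only vectors with entries at most $d$ can contribute. Let $F_{uv}(\pi)$ be the sum of $z_{uv}(S)$ over the patterns whose vectors begin with $\pi$.

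Call $\pi$ an *exit* if it begins no vector of a member of $H$ with root label $a$, while each of its proper prefixes does. The set $E_a$ of exits has at most $1+(d+1)h^2$ elements. Every contributing border vector begins with exactly one exit, and no vector of a member of $H$ with root label $a$ begins with one.

Finally, let $\Lambda^{(i)}$ be $\Lambda$ with rows $1,\ldots,i-1$ set to zero, and let $A^{(i)}$ be $A$ with row $i$ set to zero.

**Lemma 3.** *With $()$ denoting the empty prefix,*

$$F_{uv}(\pi)=bal(0,A,B,\pi),\qquad Y_H(u,v)=\sum_{\pi\in E_a}F_{uv}(\pi)+\sum_{i=1}^d bal(\Lambda^{(i)},A^{(i)},B,()).\tag{3}$$

*Suppose that (1)–(3) are evaluated in increasing order of the states, and that each permanent or balanced sum is evaluated, on its computed arguments, within a factor $e^{\pm\eta}$. Then all resulting values are within a factor $e^{\pm2N\eta}$ of the true ones.*

*Proof.* A mapping determines a configuration. The matching $M$ pairs the slots of corresponding unlisted branches. The maps $\alpha,\beta$ give the dictionary index of the branch in each other slot, with 0 for an empty slot.

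Fix a configuration and sum $W(f)$ over its mappings. A pair in $M$ contributes $\Lambda_{ij}$, and empty slots contribute $A_{i0}$ or $B_{j0}$. If $R_t$ occurs $r$ times on each side, its occurrences can be paired in $r!$ ways, which cancels the factor $r!$ of $aut_H$ at the root. Each such pair contributes $A_{it}B_{jt}$. The sum is therefore the weight of the configuration.

The mappings with $M=\emptyset$ are those with patterns in $H\cup\partial H$. This gives the formula for $F_{uv}$, and the exits select the unlisted ones. All mappings with $M\ne\emptyset$ are unlisted. The $i$-th term of the last sum counts those whose first matched left index is $i$.

For the error, let $N_{u,i}$ be the largest $N_x$ over states with $c_{u,i}(x)>0$, or 0 if there is none. Then $N_u=1+\sum_iN_{u,i}$. We claim that the logarithmic error is at most $N_u\eta$ for $\varphi_u$, and at most $(N_u+N_v)\eta$ for the quantities indexed by $u,v$. All formulas are sums of nonnegative products, and each product in (2) or (3) uses every slot exactly once. By induction, it inherits an error of at most $(N_u-1)\eta$ or $(N_u+N_v-2)\eta$, respectively. The evaluation adds at most $\eta$, and (1) preserves the bound. □

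Algorithm 1 builds the dictionary. Tildes denote values computed as in Lemma 3. The search for large coordinates by extending prefixes follows Goldreich and Levin [8].

```
procedure Complete_Kernel(G, ε)
1    δ ← ε/(4N³);  η ← ε/(8N);  H ← {};
2    compute φ~, Y~ and Z~ for the dictionary H by (1)–(3);
3    foreach pair of states (x, y) with l(x) = l(y) do
4        Q ← the set of exits for the label l(x);
5        while Q is not empty do
6            remove a prefix π from Q;
7            if F~_xy(π) > (δ/2) · Z~(x, y) then
8                if |π| = |H| then
9                    add the pattern with root l(x) and vector π to H;
10                   goto 2;
11               else add the d + 1 one-entry extensions of π to Q;
12   return Z~;
```

**Algorithm 1.** *Complete_Kernel*

*Example 2.* Let $u,v$ be the roots in Example 1, with $\lambda=1$. For the empty dictionary, $Z_H(u,v)=13$. The border pattern $b$ passes the test in line 7 at a pair of leaves. Once $b\in H$, we have $Z_H(u,v)=Z(u,v)=10$.

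**Theorem 1.** *Let $G$ be a grammar of width $d$ whose derivations have at most $N$ nodes, and let $0<\varepsilon\le1$. Given an oracle that approximates nonnegative permanents to inverse polynomial relative error, Complete_Kernel computes all $Z(u,v)$ within a factor $e^{\pm\varepsilon}$ in deterministic time $\mathrm{poly}(\|G\|,N,1/\varepsilon)$. Without an oracle, this approximation can be computed*

1. *with probability at least $1-\xi$ in time $\mathrm{poly}(\|G\|,N,1/\varepsilon,\log(1/\xi))$, and*
2. *deterministically in time $2^{O(d)}\mathrm{poly}(\|G\|,N,1/\varepsilon)$.*

*Proof.* We begin with correctness. Line 9 adds a border pattern, so $H$ remains a dictionary. By Lemma 3, all computed values are within $e^{\pm\varepsilon/4}$ of the true ones. Since $e^{1/2}<2$, the test in line 7 has two properties:

- It succeeds if $F_{xy}(\pi)>\delta Z_H(x,y)$.
- If it succeeds, then $F_{xy}(\pi)>(\delta/4)Z_H(x,y)\ge(\delta/4)Z(x,y)$.

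If a border pattern violates the hypothesis of Lemma 1, every prefix of its vector passes the test, so the current round cannot reach line 12. Hence at line 12 we have $Z\le Z_H\le Z/(1-\varepsilon/4)\le e^{\varepsilon/2}Z$, and the output is within $e^{\pm\varepsilon}$ of $Z$.

We turn to the running time. Every added pattern $S$ satisfies $z_{xy}(S)>(\delta/4)Z(x,y)$ for some $x,y$. This condition does not depend on $H$, and at most $4/\delta$ patterns satisfy it for a given pair. Thus $|H|\le4|U|^2/\delta$ throughout. Distinct prefixes of equal length describe disjoint sets of patterns, so at most $4/\delta$ of them pass the test for a given pair in a given round. The number of operations is therefore polynomial, and Lemma 2 turns each balanced sum into one oracle call.

To bound the bit lengths, call the oracle with accuracy $\eta/2$ and round each evaluated quantity to $O(\log(1/\eta))$ significant bits. A derivation uses at most $dN$ coefficients, and there are at most $(|U|+1)^{dN}$ derivations from a state. Hence the logarithms of all nonzero values are polynomially bounded.

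For statement 1, use Proposition 2 with a union bound over the calls, and stop if the polynomial time bound is exceeded. For statement 2, use the exact algorithm of Lemma 2 before rounding. The permanents in (2) have order $d$, so they also take $2^{O(d)}$ operations. □

**Corollary 1.** *Let $n=|T_1|+|T_2|$, and let $\lambda$ and $\gamma$ be part of the input.*

1. *$\mathbf K^\lambda$ has an FPRAS on all trees, and an FPTAS on trees of degree $O(\log n)$.*
2. *For every fixed $d$, $\mathbf K_\gamma$ has an FPTAS on trees of degree at most $d$.*
3. *$\mathbf K^\lambda$ still has an FPRAS if subtrees may have gaps, that is, if they are the nonempty node sets closed under least common ancestors, ordered by ancestry.*

*Proof.* Statement 1 follows from Proposition 1.

For statement 2, let a state specify a node and, for each child, either $\emptyset$ or the grade of the branch used there. This determines the grade of the state. Each slot gives coefficient 1 to $\emptyset$, or to all states of that child with the specified grade, as appropriate. Discard states without derivations. There are $n^{O(d)}$ states, and every subtree has exactly one derivation. Now sum $Z$ over the pairs of states of grade $\gamma$, one from each tree.

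For statement 3, note that such a set with top $u$ meets the fringe at each child of $u$ in an empty set or in a set of the same kind, and these choices are independent. In Proposition 1, it therefore suffices to give the coefficient of a child to all its descendants as well. □

## 4 Computing a Hashed Profile

Section 3 approximates individual kernel values. This does not give relative approximations of distances, which involve cancellation, and it gives no explicit profile like that of [14]. We now obtain both for trees of small degree.

The construction uses the additive hashing of TensorSketch [18], applied recursively as in [1]. Those sketches hash different tensor factors independently. Here, siblings must share one hash function, and the norm to be preserved depends on which branches are equal. Lemma 5 handles this dependence.

Consider trees with at most $N$ nodes and degree at most $d$, and fix a prime $m>2d+2$. Grades range over the pairs $(q,k)$ with $1\le k\le q\le N$. A *cell* is a pair $(\gamma,j)$ of a grade and an element $j\in\mathbb Z_m$. An *item* is a label or a cell.

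For every grade $\gamma$ and item $e$, choose $g_\gamma(e)\in\mathbb Z_m$ and an $m$-th root of unity $s_\gamma(e)$, all uniformly and independently. For a multiset $x$ of items, put $g_\gamma(x)=\sum_{e\in x}g_\gamma(e)$ and $s_\gamma(x)=\prod_{e\in x}s_\gamma(e)$.

**Definition 3.** The *key* of a pattern $S=a(R_1,\ldots,R_r)$ of grade $\gamma$ is the multiset $x=\{a,cell(R_1),\ldots,cell(R_r)\}$. Define recursively

$$cell(S)=(\gamma,g_\gamma(x)),\qquad \sigma(S)=s_\gamma(x)\prod_i\sigma(R_i).$$

The *hashed profile* of $T$ consists of the vectors $\mathcal P_\gamma(T)\in\mathbb C^m$ given by

$$\mathcal P_\gamma(T)[j]=\sum_{S:\,cell(S)=(\gamma,j)}\sigma(S)\,\mathcal L(T)[S].$$

Algorithm 2 computes it with polynomials in $X,Y,z$, reduced modulo $z^m-1$.

```
procedure Hashed_Profile(T)
1    foreach node u of T in postorder do
2        foreach grade γ = (q, k) do
3            f ← s_γ(l(u)) · z^(g_γ(l(u)));
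4            foreach child x of u do
                 /* the sum is over all cells c = ((q', k'), j) */
5                f ← f · (1 + Σ_c P_x[c] s_γ(c) X^q' Y^k' z^(g_γ(c)));
6            foreach j in Z_m do
7                if q = 1 then P_u[γ, j] ← coefficient of X^0 Y^0 z^j in f;
8                else P_u[γ, j] ← coefficient of X^(q−1) Y^k z^j in f;
9    return Σ_u P_u;
```

**Algorithm 2.** *Hashed_Profile*

We first analyze one grade and omit its subscript. Let $\mathcal X$ be a finite set of multisets of at most $d+1$ items. Two elements $x,x'$ *collide* if $x\ne x'$ and $g(x)=g(x')$. For $z\in\mathbb C^{\mathcal X}$ and $b\in\mathbb Z_m$, put

$$(\Psi z)(b)=\sum_{g(x)=b}s(x)z(x),\qquad e_b(z)=|(\Psi z)(b)|^2-\sum_{g(x)=b}|z(x)|^2 .$$

The next lemma is a second moment estimate in the manner of [3].

**Lemma 4.** *Let $V\subseteq\mathbb C^{\mathcal X}$ be a fixed subspace of dimension at most $n$. With probability at least $1-3\cdot4^{d+1}n^2/(m\delta^2)$, both of the following hold.*

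- *(a) For all $z\in V$, we have $|\sum_be_b(z)|\le\delta\|z\|^2$, and $|e_b(z)|\le\delta\|z\|^2$ for every $b$.*
- *(b) For all $z\in V\otimes V$, we have $\sum_{x,x'\text{ collide}}|z(x,x')|^2\le\delta^2\|z\|^2$.*

*Proof.* Let $(z_i)$ be an orthonormal basis of $V$, and put $\ell(x)=\sum_i|z_i(x)|^2$. Define matrices $E_b$ and a number $Q$ by

$$E_b(i,j)=\sum_{x\ne x',\ g(x)=g(x')=b}s(x)\overline{s(x')}\,z_i(x)\overline{z_j(x')},$$

$$Q=\Big\|\sum_bE_b\Big\|_F^2+\sum_b\|E_b\|_F^2+\sum_{x,x'\text{ collide}}\ell(x)\ell(x'),$$

where $\|\cdot\|_F$ is the Frobenius norm. The form $e_b$ has matrix $E_b$ on $V$. By Cauchy–Schwarz, $|z(x,x')|^2\le\ell(x)\ell(x')\|z\|^2$ for $z\in V\otimes V$. Hence $Q\le\delta^2$ implies (a) and (b).

Since $m$ is a prime larger than all multiplicities, two distinct multisets collide with probability $1/m$. As $\sum_x\ell(x)\le n$, the last term of $Q$ has expectation at most $n^2/m$.

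Expand $|\sum_bE_b(i,j)|^2$ or $\sum_b|E_b(i,j)|^2$ over $x_1\ne x_2$ and $x_3\ne x_4$. The factor $s(x_1)\overline{s(x_2)s(x_3)}s(x_4)$ is independent of $g$. Since $m>2d+2$, its expectation vanishes unless $x_1\uplus x_4=x_2\uplus x_3$. Each term also requires $x_1,x_2$ to collide. The expectation is therefore at most

$$\frac1m\sum_{x_1\uplus x_4=x_2\uplus x_3}\frac{|z_i(x_1)z_j(x_4)|^2+|z_j(x_2)z_i(x_3)|^2}{2}\le\frac{4^{d+1}}m,$$

because a multiset of at most $2d+2$ items splits into two parts in at most $4^{d+1}$ ways. Thus $\mathbb EQ\le3\cdot4^{d+1}n^2/m$, and Markov's inequality applies. □

**Lemma 5.** *Assume (a) and (b). Let $\Gamma$ be a group of permutations of $t$ coordinates, where $t^3\delta\le1$, and let $\omega(\cdot)$ be the size of the $\Gamma$-orbit of a tuple. For $y\in V^{\otimes t}$, put*

$$I=\sum_{x\in\mathcal X^t}\omega(x)|y(x)|^2,\qquad I'=\sum_{b\in\mathbb Z_m^t}\omega(b)|(\Psi^{\otimes t}y)(b)|^2 .$$

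*Then $|I'-I|\le2t^3\delta I$.*

*Proof.* Fix all entries of a tuple except the $i$-th. Let $\Gamma'$ be the subgroup that fixes position $i$ and preserves the other entries, and put $w_0=|\Gamma|/|\Gamma'|$. Whatever the $i$-th entry is, $\Gamma'$ has index at most $t$ in the stabilizer of the tuple. It equals the stabilizer if that entry differs from all the others. Hence

$$w_0/t\le\omega\le w_0,\quad\text{and }\omega=w_0\text{ for all but at most }t-1\text{ values of the }i\text{-th entry}.\tag{4}$$

First, let $J=\sum_x\omega(g(x))|y(x)|^2$, with $g$ applied entrywise. We have $\omega(g(x))\le\omega(x)$, with equality unless two entries collide. Fix two positions and the entries at all other positions. The resulting slice of $y$ lies in $V\otimes V$, and by (4), $\omega$ varies on it by a factor at most $t^2$. By (b), a collision at these two positions accounts for at most a fraction $t^2\delta^2$ of the slice's contribution to $I$. Summing over slices and pairs of positions gives $(1-t^4\delta^2)I\le J\le I$.

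Next, pass from $J$ to $I'$ by applying $\Psi$ to one coordinate at a time. A mixed tuple is weighted by $\omega$ after $g$ is applied to its unhashed entries. In one step, fix all other entries. The slice is a vector $z\in V$, and the weight is a function $w$ on $\mathbb Z_m$ that satisfies (4). The contribution of the slice changes from $\sum_xw(g(x))|z(x)|^2$ to $\sum_bw(b)|(\Psi z)(b)|^2$. The difference is

$$\sum_bw(b)e_b(z)=w_0\sum_be_b(z)-\sum_b(w_0-w(b))e_b(z).$$

By (a) and (4), its absolute value is at most $tw_0\delta\|z\|^2$, which is at most $t^2\delta$ times the old contribution.

Thus $(1-t^2\delta)^tJ\le I'\le(1+t^2\delta)^tJ$. The claim follows from $t^4\delta^2\le t^3\delta\le1$. □

**Theorem 2.** *Let $T_1,\ldots,T_r$ be trees of degree at most $d$, with at most $N$ nodes each and $n$ nodes in total. Let $0<\varepsilon,\xi<1$, and let $m\ge768\cdot4^dn^2N^8/(\varepsilon^2\xi)$ be prime. Hashed_Profile computes the hashed profile of each tree, of length at most $N^2m$, in $O(N^5m\log m)$ arithmetic operations. With probability at least $1-\xi$,*

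$$(1-\varepsilon)\Big\|\sum_i\alpha_i\mathcal L_\gamma(T_i)\Big\|^2\le\Big\|\sum_i\alpha_i\mathcal P_\gamma(T_i)\Big\|^2\le(1+\varepsilon)\Big\|\sum_i\alpha_i\mathcal L_\gamma(T_i)\Big\|^2$$

*holds simultaneously for all grades $\gamma$ and all $\alpha\in\mathbb C^r$.*

*Proof.* A subtree with top $u$ chooses, for each child $x$, either nothing or a subtree with top $x$. Line 5 expands these choices. By induction, $P_u[c]$ is the sum of $\sigma$ over the subtrees with top $u$ and cell $c$, so the output is the hashed profile.

To prove the inequality, order the grades by nondecreasing size and process them one at a time. At each stage, the *reduct* of a pattern is obtained by replacing every maximal fringe of processed grade by a leaf labeled with its cell. Its *phase* is the product of $\sigma$ over the replaced fringes. Sending each pattern to its phase times its reduct defines a linear map. This map is initially the identity, and finally sends profiles to hashed profiles.

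Consider the step for a grade $\gamma=(q,k)$, and let $v$ be the image of $\sum_i\alpha_i\mathcal L(T_i)$ before the step. The fringes of grade $\gamma$ in a pattern are disjoint and lie in no fringe of processed grade, while all their branches have processed grades. In the reduct, each of them has thus become a node whose children are cells, and we identify it with its key. These nodes can be recognized from the reduct, because cells record grades. The step replaces each such key $x$ by the cell $(\gamma,g_\gamma(x))$ and multiplies the phase by $s_\gamma(x)$. Let $\mathcal X$ be the finite set of possible keys of grade $\gamma$ with labels from the data and at most $d$ cells.

The *frame* of a reduct is obtained by replacing these keys by identical holes. It can also be read off after the step, since the holes are exactly the cells of grade $\gamma$. Different frames therefore occupy disjoint coordinates both before and after the step. Frames without holes are unaffected.

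Fix a frame $F$ with $t\ge1$ numbered holes, so that $t\le N/q$. Let $\Gamma$ be the group induced on the holes by the automorphisms of $F$. Two fillings $F(x)$ and $F(x')$ are isomorphic exactly when $x,x'$ lie in one $\Gamma$-orbit. Put $y(x)=v[F(x)]/\omega(x)$. The squared norm of the part of $v$ with frame $F$ is then the quantity $I$ of Lemma 5. After the step, the coordinate of $F(b)$ is

$$\sum_{x:\,g_\gamma(x)\in\Gamma b}y(x)\prod_js_\gamma(x_j)=\omega(b)\,(\Psi^{\otimes t}y)(b),$$

because $y$ is $\Gamma$-invariant. So the new squared norm is $I'$.

We must show that $y\in V^{\otimes t}$ for a small space $V$. For a node $u$ of the data and $x\in\mathcal X$, let $v_u(x)$ be the sum of the phases, before the step, of the subtrees with top $u$, grade $\gamma$ and key $x$. Let $V$ be the span of the $n$ vectors $v_u$. It depends only on the data and the random choices for earlier grades, and not on $F$ or $\alpha$.

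Group the subtrees of $T_i$ with frame $F$ by the tops $u_1,\ldots,u_t$ of their fringes of grade $\gamma$ and by the nodes outside these fringes. In each group, number the tops by a fixed isomorphism to $F$. Replacing one of these fringes by another subtree with the same top and grade changes neither the frame nor the phase contributed by the outside nodes. Within a group, the $t$ fringes therefore vary independently. The group contributes a constant multiple of $\sum_{x'\in\Gamma x}\prod_jv_{u_j}(x'_j)$ to $v[F(x)]$. Its contribution to $y$ is thus a multiple of the $\Gamma$-average of $v_{u_1}\otimes\cdots\otimes v_{u_t}$, which lies in $V^{\otimes t}$.

Put $\delta=\varepsilon/(8N^3)$. Apply Lemma 4 at each of the at most $N^2$ steps, conditionally on the earlier choices. By the choice of $m$, (a) and (b) hold at all steps with probability at least $1-\xi$. By Lemma 5, a step of size $q$ then changes the squared norm of each frame by a relative amount at most $2(N/q)^3\delta$. A frame determines the grade of the original pattern, so the same bound holds for each original grade separately. There are $q$ grades of size $q$, and

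$$\sum_q q\cdot2(N/q)^3\delta\le4N^3\delta=\varepsilon/2 .$$

The total distortion lies between $1-\varepsilon/2$ and $e^{\varepsilon/2}\le1+\varepsilon$.

As for the running time, line 5 is executed at most $N^3$ times, on polynomials with $O(N^2m)$ coefficients. The fast Fourier transform gives the stated bound. □

The entries are integer combinations of $m$-th roots of unity with coefficients of $O(N)$ bits, so they can also be computed exactly in time polynomial in $N$ and $m$.

Theorem 2 applies at once to every kernel $\sum_\gamma w_\gamma\mathbf K_\gamma$ with $w_\gamma\ge0$, even if the weights are learned from the hashed profiles. Its Gram matrix is approximated within $1\pm\varepsilon$ in the positive semidefinite order. In particular, all squared distances between the trees are preserved within this factor. So is the squared hard margin of an SVM, since the margin is half the distance between two convex hulls.

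## 5 Hardness Results

We now examine the two places where the degree was restricted. Both reductions use trees of depth 2 over an unbounded alphabet. The first is an approximate counterpart of the hardness result in [11].

**Proposition 3.** *If $\mathbf K^1$ has an FPTAS on trees of depth 2, then so does the number of perfect matchings of a bipartite graph.*

*Proof.* Let the graph have $d\ge2$ vertices on each side and $pm$ perfect matchings. We can test whether $pm=0$, so assume $pm\ge1$. Give every edge $r$ private labels. The tree $T_1$ has a root labeled $a$ and a child labeled $c$ for each left vertex. Below this child is one leaf for each label of each incident edge. Define $T_2$ likewise from the right vertices.

In a pair of isomorphic subtrees, corresponding $c$-nodes have the same set of leaf labels. If this set is nonempty, it belongs to the edge joining the two vertices. So exactly $pm\,(2^r-1)^d$ pairs contain $d$ such nonempty sets.

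At most $4^d(d+1)^d(2^r-1)^{d-1}$ other pairs contain the roots: choose the $c$-nodes on both sides, an edge or nothing for each left vertex, and at most $d-1$ nonempty sets. At most $d^2(2^r+r)$ pairs avoid the roots. Hence $\mathbf K^1/(2^r-1)^d$ lies in $[pm,pm+\varepsilon]$ for some $r=O(d\log d+\log(1/\varepsilon))$. □

The existence of such an FPTAS for perfect matchings is a major open problem (see [6]).

The second reduction raises a product of linear forms to a high power, so that its norm reveals its maximum. This idea also underlies the hardness of positive semidefinite permanents [16].

**Theorem 3.** *Given trees $T_i$ of depth 2, integers $\alpha_i$ in binary and a grade $\gamma$, it is NP-hard to approximate $\|\sum_i\alpha_i\mathcal L_\gamma(T_i)\|^2$ within a factor of 2. Hence the guarantee of Theorem 2 cannot be achieved in polynomial time for unbounded degree unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

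*Proof.* We reduce from 3-colorability of a connected graph with $\nu$ vertices and $\mu\ge1$ edges. Take a variable for each vertex and each edge, and put

$$f=\prod_{e=ij}(z_i-z_j)(z_j-z_e)(z_e-z_i).$$

For an integer $P$, write $f^P$ as a product of $d=3\mu P$ factors $z_x-z_y$. For $0\le\tau\le d$, let $T_\tau$ have a root with $d$ identically labeled children. The child for the factor $z_x-z_y$ has one leaf labeled $x$ and $\tau$ leaves labeled $y$.

A subtree of grade $\gamma=(2d+1,d)$ has $d+1$ internal nodes, so it contains the root and exactly one leaf below each child. Its pattern corresponds to a monomial, and $\mathcal L_\gamma(T_\tau)$ is the coefficient vector of $\prod(z_x+\tau z_y)$. This is a polynomial of degree at most $d$ in $\tau$. Extrapolating to $\tau=-1$ shows that

$$\sum_{\tau=0}^d(-1)^\tau\binom{d+1}{\tau+1}\mathcal L_\gamma(T_\tau)$$

is the coefficient vector of $f^P$. Denote its norm by $\|f^P\|$.

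Suppose that the graph is 3-colorable. Use the cube roots of unity as colors, and give each edge the color missing from its ends. At this point $|f|^2=27^\mu$. Since $f^P$ has at most $(d+1)^{\nu+\mu}$ monomials, Cauchy–Schwarz gives

$$\|f^P\|^2\ge27^{\mu P}/(d+1)^{\nu+\mu}.$$

Suppose that the graph is not 3-colorable, and let all variables have modulus 1. Let $\theta_e\in[0,\pi]$ be the angle between the variables at the ends of $e$. Then $|\theta_e-2\pi/3|>1/(2\nu)$ for some edge. Otherwise, following a spanning tree from a vertex 1, every $z_i/z_1$ would be within angle $1/2$ of a cube root of unity. Since every $\theta_e$ would exceed 1, these roots would form a proper coloring.

For this edge $e=ij$,

$$|z_i+z_j+z_e|\ge|2\cos(\theta_e/2)-1|\ge|\theta_e-2\pi/3|/3>1/(6\nu).$$

For any $a,b,c$ of modulus 1, the three squared differences sum to $9-|a+b+c|^2$. By the inequality of arithmetic and geometric means, their product is at most $27(1-|a+b+c|^2/9)$. Hence $|f|^2\le27^\mu(1-1/(324\nu^2))$ whenever all variables have modulus 1. Parseval's identity gives

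$$\|f^P\|^2\le27^{\mu P}e^{-P/(324\nu^2)}.$$

If $P$ is a sufficiently large constant times $(\nu+\mu)^4$, the two bounds differ by a factor greater than 4. □

## 6 Conclusion

We have shown that the unordered tree kernel based on all subtrees, with geometric size weights, has an FPRAS on arbitrary trees, although its exact computation is #P-hard. For logarithmic degree, it also has an FPTAS and an explicit random profile of polynomial length that serves all sizes and numbers of leaves at once. Both algorithms rest on one observation: replacing a single fringe changes the symmetries of the rest of a tree by a factor no larger than the size of the tree.

Our polynomial bounds have large exponents, and we have not evaluated the algorithms experimentally. It would be useful to determine how small $m$ can be on glycan data. We also leave open whether $\mathbf K_\gamma$, for a single grade given in the input, has an FPRAS when the degree is unbounded.
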